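# Determinantal Cycle Self-Training for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle self-training (CST) asks that a head trained on target pseudo-labels reproduce the source labels. Its provable advantage over feature adaptation and standard self-training rests on one example and on exact global minimization. We ask which shifts the cycle can resolve, and whether gradient descent finds the resolution. We answer both questions for networks that learn to gate a dictionary of features. The true model is identifiable exactly when none of its features lies on a directed cycle of a *confusion graph*. The squared loss of CST falls short of this limit: after one variable is added to the original example, gradient flow deletes a true feature and has target error $3/4$ forever. We therefore replace it with the negative log-determinant of the source–target–source operator. This loss has no spurious local minima, for any pair of domains and any network whose features can be rescaled. Its gradient flow recovers every identifiable model on $d$ features, with total squared error at most $d^3\|\beta^*\|^2$ over all time, regardless of conditioning or label shift. On both examples, gradient descent on the log-gates reaches zero target error in $O(\log^2 d)$ steps.

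## 1 Introduction

In unsupervised domain adaptation, many models may fit the labeled source domain while only one works on the unlabeled target domain. This happens when a spurious feature copies a true feature on the source and behaves differently on the target. The learner must then break the tie without target labels.

Liu, Wang and Long [1] proposed to break it with a cycle. A source head labels the target data, a target head is fitted to these pseudo-labels, and the features are updated so that the target head succeeds on the source. They construct a quadratic-network instance on which feature adaptation and standard self-training fail, while the minimum-norm cycle-consistent model is correct [1, Theorems 3 and 4].

That result covers a single distribution, and it says nothing about training. This leaves a natural question:

> *Which shifts can the cycle resolve, and can gradient descent find the resolution?*

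In this work, we first identify the combinatorial problem behind the example. The true features must be linearly independent in both domains, so the candidate solutions are common independent sets of two matroids. The example is solvable because it has only one candidate. The squared cycle loss, however, tests a different and NP-hard condition, which depends on the signs of the label coefficients.

We then propose *Determinantal Cycle Self-Training* (DCST). It keeps the forward and reverse steps, and measures how much *volume* survives the round trip. We prove three results.

- Every finite local minimum of the new loss closes the cycle. If any method can determine the target labels, then so does every such minimum that preserves the source span.
- Gradient flow recovers every identifiable model, at a rate that does not depend on the distributions.
- For the squared loss, gradient flow fails already with three true features, although the ground truth is its only zero-loss model.

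To our knowledge, these are the first results, positive or negative, on the training dynamics of cycle self-training.

## 2 Preliminaries

Let $P$ and $Q$ be the source and target distributions. Let $\psi(x)\in\mathbb R^d$ be a dictionary of features with finite second moments. The feature extractor has one gate per feature:
$$h_\phi(x)=N\psi(x),\qquad N=\operatorname{diag}(\nu),\qquad \nu_j=\phi_j^2 .$$
A head $\theta$ predicts $\theta^\top h_\phi(x)=\beta^\top\psi(x)$, where $\beta=N\theta$. For $\psi_j(x)=x_j^2$, this is the quadratic network of [1] with a diagonal first layer. We write $\mu_j=\nu_j^2$, $M=N^2$ and $\mu_S=\prod_{j\in S}\mu_j$.

Let the rows of $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{m\times d}$ be bases for the span of the support of $\psi(x)$ under $P$ and $Q$, respectively. Thus $\beta^\top\psi$ vanishes on the source if and only if $A\beta=0$, and on the target if and only if $B\beta=0$. Subscripts select columns. The gated features span
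$$\mathcal U=\operatorname{range}(NA^\top),\qquad \mathcal V=\operatorname{range}(NB^\top),$$
with orthogonal projectors $\Pi_P$ and $\Pi_Q$. A feature is *open* if its gate is nonzero. We call $\phi$ *spanning* if $\dim\mathcal U=r$.

**Core and spurious features.** A set $S$ of $r$ features is *admissible* if $A_S$ is invertible and $B_S$ has independent columns.

**Assumption 1.** In both domains $y=\beta^{*\top}\psi(x)$, where $\beta^*$ is supported in an unknown admissible set $S^*$.

So the core features in $S^*$ are independent in both domains. Every other feature is a linear combination of them on the source and is arbitrary on the target. We assume nothing about overlap or label proportions.

For any $S$ with $A_S$ invertible, let $\beta^S$ be the unique vector supported in $S$ that fits the source labels. If $S$ is admissible, then $\beta^S$ is a possible ground truth under Assumption 1, and it generates the same observations as $\beta^*$. The following conditions are therefore necessary for *any* method to guarantee recovery of the labels or of the model, respectively.

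**Definition 1.** An instance is *solvable* if all admissible $\beta^S$ define the same function on $Q$. It is *identifiable* if they all equal $\beta^*$.

**Cycle self-training.** As in the analysis of the example in [1], pseudo-labels are real-valued and the target head has minimum norm. We also give the source head minimum norm. For a spanning $\phi$, the *forward step* returns the head $\theta_s\in\mathcal U$ that fits the source labels. The *reverse step* returns $\theta_t=\Pi_Q\theta_s$. The squared cycle loss is
$$L_{\rm sq}(\phi)=\mathbb E_P\big(\theta_t^\top h_\phi(x)-y\big)^2 .$$
The deployed model is $\beta=N\theta_s$. When labels are integers, we round its predictions to measure the error.

### 2.1 Limitations of the Squared Cycle Loss

In the example of [1], $y=x_1^2-x_2^2$. Every other feature equals $x_2^2$ on the source and $x_1^2$ on the target. The only admissible set is $\{1,2\}$.

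More generally, a *copy model* has linearly independent source factors $s_i$ and linearly independent target factors $t_k$. Feature $j$ equals $s_{i(j)}$ on the source and $t_{k(j)}$ on the target. The source label is $\sum_i\epsilon_is_i$ with $\epsilon_i=\pm1$. We call $\epsilon_{i(j)}$ the sign of feature $j$.

**Proposition 1.** *In a copy model, a set of features is the open set of a spanning gate with $L_{\rm sq}=0$ if and only if it covers every source factor and any two of its features with the same target factor have the same sign. Without Assumption 1, deciding whether such a gate exists is NP-hard.*

The original example thus depends on its minus sign. If $y=x_1^2+x_2^2$, the instance is still identifiable. Yet opening only features $1$ and $3$, with equal gates, gives $L_{\rm sq}=0$ and the wrong target prediction $2x_1^2$.

## 3 Approach

**The cycle operator.** On the source, $\theta_t$ makes the same predictions as $\Pi_P\theta_t$. One round trip is therefore the linear map
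$$C=\Pi_P\Pi_Q\big|_{\mathcal U}:\mathcal U\to\mathcal U .$$
It is symmetric, with eigenvalues in $[0,1]$. The squared loss checks whether $C$ fixes the single vector $\theta_s$.

**The determinantal loss.** We minimize instead
$$\Lambda(\phi)=-\log\det C\in[0,\infty].$$
This vanishes exactly when $\mathcal U\subseteq\mathcal V$, which means that every source head survives the cycle. It diverges when any direction is lost. For nonzero gates, put $G_A=AMA^\top$, $G_B=BMB^\top$ and $X=AMB^\top$. Then
$$\Lambda=\log\det G_A-\log\det\big(XG_B^{-1}X^\top\big).\tag{1}$$

> **Algorithm 1 (DCST).**
> 1. Compute $A$ and $B$ from the source and target inputs.
> 2. Draw each $\phi_j$ independently and uniformly from $[1,\sqrt2]$.
> 3. Follow the negative gradient of (1).
> 4. Return the minimum-norm head that fits the source labels.

**Finite samples.** The loss depends on the data only through the two spans. Suppose that in each domain every proper subspace of the span has probability at most $1-\gamma$. Then each new sample raises the rank with probability at least $\gamma$ until the span is reached. By the Chernoff bound, $\max\{2m,\,8\log(2/\delta)\}/\gamma$ samples per domain give both spans with probability at least $1-\delta$. This number does not depend on $d$.

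## 4 Theoretical Analysis

We first characterize the identifiable instances and show that DCST solves all of them. We then separate DCST from the squared loss. All proofs are in Appendix A.

### 4.1 DCST Provably Works on Every Identifiable Instance

The *confusion graph* has the features as vertices. For $i\in S^*$ and $j\notin S^*$, consider the set $S^*-i+j$. Draw $i\to j$ if this set is independent on the source. Draw $j\to i$ if it is independent on the target. This is the exchange graph of matroid intersection, and the classical exchange lemmas give the following criterion.

**Proposition 2.** *Under Assumption 1, an instance is identifiable if and only if no feature in $\operatorname{supp}\beta^*$ lies on a directed cycle of the confusion graph.*

Our first theorem concerns the landscape, and its first part is not restricted to gates. Call a family of feature extractors $h_\omega$ *rescalable* if for each $\omega$ there is a continuous map $c\mapsto\omega(c)$ on $(0,\infty)^d$ with $\omega(\mathbf 1)=\omega$ and $h_{\omega(c)}=c\odot h_\omega$. Any network ending in a fully connected ReLU or quadratic layer is rescalable. We define $\Lambda(\omega)$ from the spans of $h_\omega$ under $P$ and $Q$.

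**Theorem 1 (no spurious local minima).**

*(a) For any $P$, $Q$ and any rescalable family, every local minimizer of $\Lambda$ with finite value has $\Lambda=0$. The conclusion $\Lambda=0$ persists if the objective also includes a rescaling-invariant term, such as the source loss of the best linear head.*

*(b) Under Assumption 1, an instance is solvable if and only if every spanning local minimizer of $\Lambda$ with finite value has zero target error.*

The loss is nonconvex in general, so Theorem 1 alone gives no rate. To allow redundant true features, we state the convergence result for a class that contains all identifiable instances.

**Definition 2.** A set $T$ of features is an *anchor* if $\ker A_T=\ker B_T$ and every admissible set contains exactly $\operatorname{rank}A_T$ elements of $T$.

If the instance is identifiable, then $\operatorname{supp}\beta^*$ lies in every admissible set, so it is an anchor. There is a second natural case. Suppose every labeling supported in $S^*$ is solvable. Then $B_SA_S^{-1}$ is the same injective matrix for all admissible $S$, so the union of the admissible sets is an anchor.

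For an anchor $T\supseteq\operatorname{supp}\beta^*$, let
$$\mathcal B^*=\{\beta:\operatorname{supp}\beta\subseteq T,\ A\beta=A\beta^*\}.$$
Every model in $\mathcal B^*$ is exact in both domains. In the identifiable case, with $T=\operatorname{supp}\beta^*$, we have $\mathcal B^*=\{\beta^*\}$.

**Theorem 2 (global convergence).** *Suppose Assumption 1 holds and $\operatorname{supp}\beta^*$ lies in an anchor. Then $\Lambda$ is finite at almost every $\phi(0)\in[1,\sqrt2]^d$. From every such point, the flow $\dot\phi=-\nabla\Lambda(\phi)$ exists for all time, $\operatorname{dist}(\beta(t),\mathcal B^*)\to0$, and*
$$\int_0^\infty\operatorname{dist}\big(\beta(t),\mathcal B^*\big)^2\,dt\le d^3\|\beta^*\|^2 .$$
*In particular, on every identifiable instance, the average $\bar\beta(t)$ over $[0,t]$ satisfies $\|\bar\beta(t)-\beta^*\|^2\le d^3\|\beta^*\|^2/t$.*

When the admissible set is unique and the two spans have equal dimension, we also get a discrete-time bound. Choose bases with $A_{S^*}=B_{S^*}=I$, and let $H$ be the sum of the squares of all other entries of $A$ and $B$.

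**Theorem 3 (discrete steps).** *Suppose $m=r$ and $S^*$ is the only admissible set. Then $\Lambda$ is convex and $1$-smooth in $w=\log\mu$. Gradient descent in $w$, started at $0$ with step size $1$, satisfies*
$$\Lambda(w_t)\le\frac{2+r\log^2(1+Ht)}{2t},\qquad \|\beta_t-\beta^*\|_1\le\Lambda(w_t)\max_{S:\,\det A_S\neq0}\|\beta^S-\beta^*\|_1 .$$

**Main insights.** The bound in Theorem 2 contains no margin, density ratio or condition number. It needs no accurate initial classifier, and the features outside the anchor may be confused with one another in any way. The mechanism is a conservation law. The total gate mass $\sum_j\nu_j$ is constant, and the anchor gains mass at a rate that dominates the current squared error.

Every admissible set gives a gate with $L_{\rm sq}=0$. Hence, under Assumption 1, Theorem 2 covers every instance on which exact minimization of the squared loss is guaranteed to return $\beta^*$.

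### 4.2 Hard Case for Cycle Self-Training

We extend the example of [1] by one variable. The coordinates $x_1,x_2,x_3\in\{-1,0,1\}$ are independent and symmetric. Each is nonzero with probability $0.1$ on the source and $0.5$ on the target. There are two groups $J_1,J_2$ of $D$ spurious features each, so $d=2D+3$.

| Feature | $1$ | $j\in J_1$ | $2$ | $j\in J_2$ | $3$ |
|---|---|---|---|---|---|
| Source value | $x_1^2$ | $x_2^2$ | $x_2^2$ | $x_3^2$ | $x_3^2$ |
| Target value | $x_1^2$ | $x_1^2$ | $x_2^2$ | $x_2^2$ | $x_3^2$ |

The label is $y=x_1^2-x_2^2+x_3^2$.

**Theorem 4.** *For all sufficiently large $D$, the following statements hold.*

*(a) Every spanning gate with $L_{\rm sq}=0$ yields $\beta^*$.*

*(b) From every $\phi(0)\in[1,\sqrt2]^d$, gradient flow on $L_{\rm sq}$ has $\phi_2\to0$, $L_{\rm sq}\to0.18$, and target error $3/4$ at all times. This holds whether or not gradients pass through the pseudo-labels.*

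*(c) From the same initial points, gradient flow on $\Lambda$ has $\beta(t)\to\beta^*$. The iteration of Theorem 3 reaches zero target error in $O(\log^2d)$ steps, both here and on the example of [1].*

Part (a) is the analogue of the guarantee in [1], and part (b) shows that such a guarantee need not carry over to training. The squared loss gives up one direction in order to reproduce the others more accurately. Under the determinantal loss, giving up a direction has infinite cost.

## 5 Related Work

**Self-Training.** The closest result is Theorem 4 of [1]. It allows a full first layer with a norm penalty, but treats one distribution and an exact minimizer. Other analyses of self-training use gradual shift [2], expansion [3], or a reasonably accurate initial classifier together with independent spurious features [4]. Gulrajani and Hashimoto [5] study the identifiability of maps that carry one domain's distribution to the other. Our model does not assume such a map.

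**Subspace Alignment and Determinants.** Principal angles between feature spans are used for adaptation in [6], and [7] motivates a related alignment by least squares. The quantity $\Lambda$ is $-\log\prod_i\cos^2\vartheta_i$ for the principal angles $\vartheta_i$, which is the expression known from Martin's distance [8]. A log-determinant loss is used for label noise in [9]. Hauser, Eftekhari and Matzinger [10] show that a determinantal PCA objective has no spurious local optima when the subspace varies freely. In Theorem 1, both subspaces move together, and the only moves used are $d$ shared scalings.

**Matroid Intersection.** An admissible set can be found in polynomial time by Edmonds' algorithm; see [11]. The link between such sets and the rank of $AMB^\top$ is classical, and operator scaling gives continuous algorithms for the problem [12]. We do not claim a faster algorithm for it. Our contribution is the analysis of the landscape and the gradient dynamics of the cycle.

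## 6 Conclusion

For gated features, the cycle resolves every shift that can be resolved under Assumption 1, provided that it is scored by its determinant. Gradient flow then recovers every identifiable model. The squared loss can accept wrong models, and gradient flow on it can fail even when it accepts only the right one.

## A Details in Sections 2 and 4

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** A gate is spanning exactly when its open features cover every source factor. The equation $L_{\rm sq}=0$ says $\Pi_P\Pi_Q\theta_s=\theta_s$. By comparing norms, this is equivalent to $\theta_s\in\mathcal V$. That is, there must be a vector $\xi$ with $(\theta_s)_j=\nu_j\xi_{k(j)}$ for all $j$. The minimum-norm source head is
$$(\theta_s)_j=\frac{\nu_j\,\epsilon_{i(j)}}{\sum_{l:\,i(l)=i(j)}\mu_l}.$$
Hence every open feature $j$ has the sign of $\xi_{k(j)}$, which proves necessity.

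Conversely, take a covering set with consistent signs. Choose its gates so that every denominator above equals $1$. Setting $\xi_{k(j)}=\epsilon_{i(j)}$ for open $j$ shows that $\theta_s\in\mathcal V$.

For hardness we use monotone satisfiability, in which each clause is all positive or all negative. This problem is NP-complete. Use one source factor per clause, carrying the sign of that clause, one target factor per variable, and one feature per occurrence. A covering set with consistent signs exists exactly when the formula is satisfiable. ∎

**Proof of Proposition 2.** The instance is identifiable if and only if $\operatorname{supp}\beta^*$ lies in every admissible set. So it suffices to show that $i\in S^*$ is omitted by some admissible set if and only if $i$ lies on a directed cycle.

We use two exchange facts [11, Chapter 39]. Let $I$ be independent in a matroid, and let $|I'|=|I|$. Join $a\in I\setminus I'$ to $b\in I'\setminus I$ when $I-a+b$ is independent.

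- If $I'$ is independent, this bipartite graph has a perfect matching.
- If this graph has a unique perfect matching, $I'$ is independent.

Suppose an admissible $S$ omits $i$. The first fact, applied to $S^*$ and $S$ in both domains, gives one perfect matching in each direction. Their union consists of directed cycles, and it covers $i$.

Conversely, take a shortest cycle $i=i_0\to j_0\to i_1\to\dots\to j_{l-1}\to i_l=i$. By minimality, there is no arc $i_a\to j_b$ with $0\le a<b<l$, and no arc $j_a\to i_b$ with $a+1<b\le l$. Both exchange graphs on these vertices are therefore triangular and have unique perfect matchings. Replacing the $i_a$ by the $j_a$ gives an admissible set that omits $i$. ∎

### A.2 Proof of Theorem 1

We begin with two determinant expansions. The first is classical [13].

**Lemma 1.** *If $G_A$ is invertible, then for every $v\in\mathbb R^r$,*
$$MA^\top G_A^{-1}v=\sum_{S:\,\det A_S\ne0}\pi_S\,A_S^{-1}v,\qquad \pi_S=\frac{\mu_S\det(A_S)^2}{\det G_A},\qquad\sum_S\pi_S=1,$$
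*where $A_S^{-1}v$ is padded with zeros. In particular, $\beta=\sum_S\pi_S\beta^S$. Moreover, there is a constant $\kappa=\kappa(A,B)$ such that, for all nonzero gates and $\Pi\in\{\Pi_P,\Pi_Q\}$,*
$$|\Pi_{ij}|\le\kappa\,\nu_i/\nu_j.\tag{2}$$

*Proof.* For $c\in\mathbb R^d$, the Cauchy–Binet formula gives
$$\det\big((A+\varepsilon vc^\top)MA^\top\big)=\sum_S\mu_S\det(A_S+\varepsilon vc_S^\top)\det A_S.$$
Its value and its derivative at $\varepsilon=0$ give the displayed identities. Taking $v=A\beta^*$ gives the formula for $\beta$.

If $a_i$ is the $i$th column of $A$, then $(\Pi_P)_{ij}=(\nu_i/\nu_j)(MA^\top G_A^{-1}a_i)_j$. The last factor is a convex combination of finitely many numbers that do not depend on the gates. The same argument applies to $B$. ∎

**Lemma 2.** *For $m\ge r$ and nonzero gates,*
$$n(\mu):=\det C\,\det G_A\,\det G_B=\sum_{|R|=m-r}\mu_R\Big(\sum_{|S|=r}\mu_S\det A_S\,\det[B_S\ B_R]\Big)^2.\tag{3}$$
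*Only admissible $S$ contribute, and $n\not\equiv0$ if and only if an admissible set exists.*

*Proof.* The matrices $U=NA^\top G_A^{-1/2}$ and $V=NB^\top G_B^{-1/2}$ have orthonormal columns. Put $W=V^\top U$, so that $\det C=\det(W^\top W)$. Let $O$ have $m-r$ orthonormal columns that are orthogonal to the range of $W$. For every $m\times(m-r)$ matrix $Y$,
$$\det[W\ Y]^2=\det(W^\top W)\det(O^\top Y)^2.$$
Take $Y=(V^\top)_R$ and sum over $R$. Since $O^\top V^\top$ has orthonormal rows, Cauchy–Binet gives
$$\det C=\sum_R\det[W\ (V^\top)_R]^2=\sum_R\frac{\mu_R\det[BMA^\top\ B_R]^2}{\det G_A\det G_B}.$$
Expanding the first $r$ columns gives (3). A term for $S$ can be nonzero only if $S$ is admissible. Conversely, every admissible $S$ extends to a column basis $S\cup R$ of $B$, and then the inner polynomial for this $R$ is nonzero. ∎

The next lemma is the key step. Along any single gate, a stationary point of $\det C$ is a minimum.

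**Lemma 3.** *Fix nonzero gates with $\det C>0$. Let $F(t)$ be the value of $\det C$ after multiplying $\mu_j$ by $1+t$, where $t>-1$. If $F'(0)=0$, then either $F$ is constant or $F(t)>F(0)$ for all $t\ne0$.*

*Proof.* Absorb the current gates into the dictionary, so that $M=I$. By the singular value decomposition, we may choose $A$ and $B$ with orthonormal rows and $AB^\top=[\Sigma\ 0]$, where $\Sigma$ is diagonal and $0\prec\Sigma\preceq I$. Let $a$ and $b=(b_1,b_0)$ be their $j$th columns, with $b_1\in\mathbb R^r$. Put
$$p=\|a\|^2,\quad q_1=\|b_1\|^2,\quad q_0=\|b_0\|^2,\quad q=q_0+q_1,$$
$$\tau=a^\top\Sigma^{-1}b_1,\qquad s=\|\Sigma^{-1}a\|^2\ge p .$$
Then $\det G_A=1+pt$ and $\det G_B=1+qt$. By the Schur complement formula, $n=(-1)^r\det K(t)$, where
$$K(t)=\begin{pmatrix}0&X\\X^\top&G_B\end{pmatrix}=K(0)+t\,Y\begin{pmatrix}0&1\\1&1\end{pmatrix}Y^\top,\qquad Y=\begin{pmatrix}a&0\\0&b\end{pmatrix}.$$
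Direct multiplication shows that
$$K(0)^{-1}=\begin{pmatrix}-\Sigma^{-2}&\Sigma^{-1}&0\\\Sigma^{-1}&0&0\\0&0&I\end{pmatrix},\qquad Y^\top K(0)^{-1}Y=\begin{pmatrix}-s&\tau\\\tau&q_0\end{pmatrix}.$$
The matrix determinant lemma now gives
$$\frac{F(t)}{F(0)}=\frac{1+(2\tau+q_0)t+(\tau^2+sq_0)t^2}{(1+pt)(1+qt)} .$$
The condition $F'(0)=0$ says $2\tau=p+q_1$. Substituting,
$$\frac{F(t)}{F(0)}=1+\frac{\big[\tfrac14(p-q_1)^2+(s-p)q_0\big]\,t^2}{(1+pt)(1+qt)} .$$
The bracket is nonnegative. The denominator is positive because $p,q\le1$. ∎

**Proof of Theorem 1.** (a) Let $\omega$ be a local minimizer with finite value, and take $h_\omega$ as the dictionary. The case $r=0$ is trivial. Otherwise, rescalability implies that $\mu=\mathbf 1$ maximizes $\det C$ over an open box around it, with a positive value. A rescaling-invariant term does not affect this conclusion.

By Lemma 3, $\det C$ is constant along every coordinate line through any maximizer in the box. Changing one coordinate at a time, we find that every point of the box is a maximizer. Since $\det C$ is a rational function of $\mu$, it is constant on the whole positive orthant.

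This constant is positive, so $m\ge r$ and Lemma 2 gives an admissible set $S$. Set $\nu=1$ on $S$ and $\nu=\varepsilon$ elsewhere. Both $A_S$ and $B_S$ have independent columns. Hence, for each $j\in S$, both $\mathcal U$ and $\mathcal V$ contain a vector of the form $e_j+O(\varepsilon)$. The $r$ such vectors in $\mathcal U$ span it, so $\det C\to1$ as $\varepsilon\to0$. The constant is therefore $1$, and $\Lambda(\omega)=0$.

(b) Take a spanning local minimizer with finite value and open set $J$. By (a), $\mathcal U\subseteq\mathcal V$, so $\ker B_J\subseteq\ker A_J$. Every $S\subseteq J$ with $A_S$ invertible is therefore admissible. By Lemma 1, $\beta$ is a convex combination of admissible $\beta^S$. It is exact on the target if the instance is solvable.

Conversely, for admissible $S$, the gate $\mathbf 1_S$ has $\mathcal U=\mathcal V=\mathbb R^S$. It is a spanning global minimizer with model $\beta^S$. If all these models are exact on the target, the instance is solvable. ∎

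### A.3 Proof of Theorem 2

We first show that the flow exists for all time. We then compute the gradient on the anchor and apply the conservation law.

By Lemma 2, $\Lambda$ is finite almost everywhere. Consider the flow in the open set $\Omega=\{\phi>0:\det C>0\}$, and put $g_j=\mu_j\,\partial\Lambda/\partial\mu_j$. Scaling all gates together leaves $\Lambda$ unchanged, so $\sum_jg_j=0$. Writing $\Lambda_0$ for the initial loss, we have
$$\dot\nu_j=-8g_j,\qquad \sum_j\nu_j(t)=\sum_j\nu_j(0)\le2d,\qquad\int\|\dot\phi\|^2dt\le\Lambda_0.\tag{4}$$

**Lemma 4.** *The flow stays in $\Omega$ for all time.*

*Proof.* Suppose its maximal time $t^*$ is finite. By (4), $\phi(t)$ has a limit as $t\to t^*$. Let $J$ be the set of coordinates that tend to zero. Since $\Lambda\le\Lambda_0$ along the flow, $J$ is nonempty, as otherwise the limit would lie in $\Omega$. By (4), $J\neq[d]$.

Let $E_J$ be the coordinate projector onto $J$. Multiply $\nu_i$ by $e^s$ for all $i\in J$, and differentiate at $s=0$. The derivative of $\Lambda$ is $2\sum_{i\in J}g_i$. The derivative of either projector $\Pi$ is $(I-\Pi)E_J\Pi+\Pi E_J(I-\Pi)$, and
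$$\|(I-\Pi)E_J\Pi\|_F^2=\sum_{i\in J,\ j\notin J}\Pi_{ij}^2.$$
Near $t^*$, the gates outside $J$ are bounded below. By (2), both projector derivatives are then $O(\sum_{i\in J}\nu_i)$.

We can also write
$$\Lambda=-\log\det(I-\Pi_P+\Pi_P\Pi_Q\Pi_P),$$
and along the flow this matrix has all its eigenvalues in $[e^{-\Lambda_0},1]$. Hence $|\sum_{i\in J}g_i|\le c\sum_{i\in J}\nu_i$ near $t^*$, for some constant $c$. By (4) and Grönwall's inequality, $\sum_{i\in J}\nu_i$ cannot reach zero at time $t^*$. This is a contradiction. ∎

Let $T$ be the anchor and $k=\operatorname{rank}A_T$. Since $\ker A_T=\ker B_T$, we can write $A_T=A_0Z$ and $B_T=B_0Z$, where $Z$ has $k$ independent rows. Let $\Pi_Z$ be the projector onto $\mathcal Z=\operatorname{range}(N_TZ^\top)$, viewed as a subspace of $\mathbb R^d$. Here $N_T$ and $M_T$ denote the diagonal blocks indexed by $T$. Write $p_j,q_j,z_j$ for the diagonal entries of $\Pi_P,\Pi_Q,\Pi_Z$, and put
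$$\Delta=k-\sum_{j\in T}p_j.$$

**Lemma 5.** *We have $E_T\Pi_PE_T\preceq\Pi_Z$ and $E_T\Pi_QE_T\preceq\Pi_Z$. For $j\in T$, we have $g_j=p_j+q_j-2z_j\le0$. Consequently $-\sum_{j\in T}g_j\ge\Delta\ge0$.*

*Proof.* The projector $E_T$ maps both $\mathcal U$ and $\mathcal V$ into $\mathcal Z$. So $E_T\Pi_PE_T$ and $E_T\Pi_QE_T$ are positive semidefinite contractions with range in $\mathcal Z$. This proves the two matrix inequalities, and in particular $p_j,q_j\le z_j$ on $T$.

List the features of $T$ first. Every $S$ that contributes to (3) splits as $S_1\cup S_2$, with $S_1\subseteq T$, $|S_1|=k$ and $S_2\cap T=\emptyset$. For every set of this form,
$$\det A_S\,\det[B_S\ B_R]=\det(Z_{S_1})^2\,\det[A_0\ A_{S_2}]\,\det[B_0\ B_{S_2}\ B_R].$$
The last factor vanishes if $R$ meets $T$. Summing over $S_1$ by Cauchy–Binet gives
$$n(\mu)=\det(ZM_TZ^\top)^2\,\tilde n(\mu),$$
where $\tilde n$ does not depend on the gates in $T$. Now
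$$\Lambda=\log\det G_A+\log\det G_B-2\log\det(ZM_TZ^\top)-\log\tilde n.$$
For $j\in T$, the derivatives of the three log-determinants with respect to $\log\mu_j$ are $p_j$, $q_j$ and $z_j$. This gives the formula for $g_j$. The last claim follows from $\sum_{j\in T}z_j=k$. ∎

**Proof of Theorem 2.** By Lemma 5 and (4), the gates in $T$ never decrease, so $\nu_j\ge1$ on $T$. Also $\frac{d}{dt}\sum_{j\in T}\nu_j\ge8\Delta$. The total gate mass is at most $2d$, so
$$\int_0^\infty\Delta\,dt\le d/4.\tag{5}$$

Put $\theta^\circ=\Pi_ZN^{-1}\beta^*$. Then $\|\theta^\circ\|\le\|\beta^*\|$. Projecting onto $\mathcal Z$ does not change the image under $ZN_T$, so $N\theta^\circ\in\mathcal B^*$. In particular, $\theta^\circ$ fits the source labels, and hence $\theta_s=\Pi_P\theta^\circ$.

The matrix $\Pi_Z-E_T\Pi_PE_T$ is positive semidefinite with trace $\Delta$. Therefore
$$\|\theta_s-\theta^\circ\|^2=\theta^{\circ\top}(\Pi_Z-E_T\Pi_PE_T)\theta^\circ\le\Delta\|\beta^*\|^2 .$$
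Since $\|N\|\le2d$, we get
$$\operatorname{dist}(\beta,\mathcal B^*)^2\le4d^2\,\Delta\,\|\beta^*\|^2.$$
Together with (5), this proves the integral bound. Jensen's inequality gives the bound for $\bar\beta$.

It remains to show that $\Delta\to0$. Differentiating $p_j=\mu_ja_j^\top G_A^{-1}a_j$ gives
$$\frac{\partial p_j}{\partial\log\mu_i}=\delta_{ij}p_j-(\Pi_P)_{ij}^2.\tag{6}$$
Let $j\in T$, so that $\nu_j\ge1$. Then $|\partial p_j/\partial\phi_j|\le1$. For $i\ne j$, (2) gives $|\partial p_j/\partial\phi_i|\le4\kappa^2\phi_i^3$. So $\nabla_\phi\Delta$ is bounded along the flow. By (4) and Cauchy–Schwarz, $|\Delta(t)-\Delta(s)|=O(\sqrt{|t-s|})$. A nonnegative, integrable and uniformly continuous function tends to zero. ∎

### A.4 Proof of Theorem 3

With our normalization, Lemma 2 gives $n=\mu_{S^*}^2$. Hence
$$\Lambda(w)=\log\det G_A+\log\det G_B-2\sum_{j\in S^*}w_j.\tag{7}$$
By (6), the Hessian of $\log\det G_A$ is the Laplacian of the graph with edge weights $(\Pi_P)_{ij}^2$. Its diagonal entries are $p_j(1-p_j)\le1/4$, so its eigenvalues lie in $[0,1/2]$. The same holds for $G_B$. Thus $\Lambda$ is convex and $1$-smooth.

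For such a function, gradient descent from $0$ with step size $1$ satisfies $\Lambda(w_t)\le\Lambda(u)+\|u\|^2/(2t)$ for every $u$. Take $u=\lambda\mathbf 1_{S^*}$ with $\lambda=\log(1+Ht)$. Since $\log\det(I+Y)\le\operatorname{tr}Y$ for $Y\succeq0$, we have $\Lambda(u)\le e^{-\lambda}H\le1/t$. This gives the first bound.

Next, $\det G_B\ge\mu_{S^*}$, so (7) implies $\Lambda\ge-\log\pi_{S^*}\ge1-\pi_{S^*}$. The second bound follows from $\beta=\sum_S\pi_S\beta^S$. ∎

### A.5 Proof of Theorem 4

(a) We apply Proposition 1. Feature $1$ must be open and is positive, so the negative features in $J_1$ are closed. Then feature $2$ must be open. It is negative, so the positive features in $J_2$ are closed. The open set is $\{1,2,3\}$, and $\beta=\beta^*$.

(b) Put $u=\sum_{j\in J_1}\mu_j$, $v=\sum_{j\in J_2}\mu_j$, and
$$\alpha_1=\frac{\mu_1}{\mu_1+u},\quad\alpha_2=\frac{\mu_2}{\mu_2+u},\quad\alpha_3=\frac{\mu_2}{\mu_2+v},\quad\alpha_4=\frac{\mu_3}{\mu_3+v}.$$
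A minimum-norm head divides the coefficient of each factor among its copies in proportion to $\mu$. The pseudo-label is therefore
$$\alpha_2x_1^2+(1-\alpha_2-\alpha_4)x_2^2+\alpha_4x_3^2.\tag{8}$$
Applying the same rule in the reverse step leaves the source residual $\rho_1x_1^2-(\rho_1+\rho_3)x_2^2+\rho_3x_3^2$, where
$$\rho_1=1-\alpha_1\alpha_2,\qquad\rho_3=\alpha_2+\alpha_3(1-\alpha_2-\alpha_4).$$
On the source, the $x_i^2$ are independent with equal means and variance $0.09$. So $L_{\rm sq}=0.18\,\ell$, where $\ell=\rho_1^2+\rho_1\rho_3+\rho_3^2$.

Let $\Gamma_i=\alpha_i(1-\alpha_i)\,\partial\ell/\partial\alpha_i$. After a constant rescaling of time, the flow is
$$\dot\nu_1=-\Gamma_1,\qquad\dot\nu_2=-\Gamma_2-\Gamma_3,\qquad\dot\nu_3=-\Gamma_4,$$
$$\dot\nu_j=\frac{\mu_j}{u}(\Gamma_1+\Gamma_2)\quad(j\in J_1),\qquad\dot\nu_j=\frac{\mu_j}{v}(\Gamma_3+\Gamma_4)\quad(j\in J_2).$$
Stopping the gradient through (8) deletes the terms $\Gamma_2$ and $\Gamma_4$.

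Consider the region where $0<\nu_2\le2$ and all other $\nu_j\in[\frac12,3]$. All implied constants below are absolute. In this region $u,v\in[D/4,9D]$. Hence every $\alpha_i$ is $O(1/D)$, and $\alpha_2,\alpha_3=\Theta(\nu_2^2/D)$. The derivatives of $\ell$ are
$$\partial_1\ell=-(2\rho_1+\rho_3)\alpha_2,\qquad\partial_4\ell=-(\rho_1+2\rho_3)\alpha_3,$$
$$\partial_2\ell=1+O(1/D),\qquad\partial_3\ell=1+O(1/D).$$
For large $D$, the terms $\Gamma_2$ and $\Gamma_3$ are therefore positive and $\Theta(\nu_2^2/D)$, while $|\Gamma_1|$ and $|\Gamma_4|$ are $O(\nu_2^2/D^2)$. In both versions of the flow,
$$\dot\nu_2=-\Theta(\nu_2^2/D),\qquad|\dot\nu_j|\le O(1/D)\,|\dot\nu_2|\quad(j\ne2).$$

The gate $\nu_2$ stays positive and decreases by at most $2$ in total. Every other gate thus moves by $O(1/D)$ in total, so the flow never leaves the region. It follows that $\nu_2\to0$ and $\ell\to1$.

At all times $\alpha_2+\alpha_4<1/2$, so (8) rounds to $x_2^2$. This equals $y$ exactly when $x_1^2=x_2^2=x_3^2$, which has target probability $1/4$. The error is $3/4$.

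(c) An admissible set must contain feature $1$. It then avoids $J_1$, contains feature $2$, avoids $J_2$, and contains feature $3$. So it is unique, and $\Lambda$ is finite for all nonzero gates by (7). Theorems 2 and 3 apply.

Here $r=3$, $H=4D$ and $\|\beta^S-\beta^*\|_1\le4$. All features lie in $[0,1]$, so rounding is exact once $\Lambda<1/8$. By Theorem 3, this takes $O(\log^2d)$ steps. The example of [1] has $r=2$, $H=2(d-2)$ and $\|\beta^S-\beta^*\|_1\le2$, and the same conclusion follows. ∎

## B Limitations

The convergence results concern gated features, real-valued pseudo-labels and exact linear dependencies. For general networks, Theorem 1(a) shows that finite local minima close the cycle, but it does not show that they are accurate. Solvable instances whose true support lies in no anchor are covered by Theorem 1(b), but not by Theorem 2. Theorem 2 bounds flow time, and we bound the number of discrete steps only in the setting of Theorem 3. We report no experiments.

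Small perturbations are tolerated. On a finite time interval, the trajectory of Theorem 2 stays in a compact set near which (1) is analytic in $(\phi,A,B)$. So for any prescribed accuracy, gradient descent with early stopping succeeds if the steps are small enough and the estimates of the two spans, of dimensions $r$ and $m$, are accurate enough. We do not quantify this tolerance.
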